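\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Identifiable but not estimable: lower bounds for the cohort drift in plug-in Lee-Carter models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beutner, Reese and Urbain showed that the age-period-cohort Lee-Carter model with two independent random walks is identifiable from sufficiently many periods if there are at least two ages and the period and cohort loadings differ. We determine how far this statement can be strengthened to one about estimation. We consider Gaussian innovations, a fixed number of ages, positive loadings and a compact range for all parameters except the intercepts. With two ages, neither the loadings nor the drifts can be estimated consistently. With three or more ages, we obtain matching lower and upper bounds for the risk of estimating the cohort drift from $T$ periods. If the loadings are only known to be at least $T^{-\gamma}$ apart, the minimax error has order $T^{-(1-\gamma)/2}$ for $0<\gamma<1/2$ and order one for $\gamma\ge 1/2$. The jump is caused by an explicit mirror parameter that allocates the mortality trend differently. How easily the mirror can be rejected depends on how far the ratio of the loadings is from being affine in age.
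\end{abstract}

\noindent{\bf Keywords:} Plug-in Lee-Carter model; Age-period-cohort model; Identifiability; Consistency; Weak identification; Minimax lower bound.

\section{Introduction}\label{sec:intro}

Whether falling mortality should be credited to calendar time or to year of birth is an old question in demography. In the cohort extension of the model of \cite{LC}, due to \cite{RH}, the central death rates satisfy
\begin{equation}\label{eq:model}
\log(m_{x,t})=\alpha_x+\beta^{(0)}_x\iota_{t-x}+\beta^{(1)}_x\kappa_t+\epsilon_{x,t},\qquad x=0,\ldots,X,\quad t=1,\ldots,T,
\end{equation}
and the question becomes how the trend is divided between the cohort effect $\iota$ and the period effect $\kappa$. For the invariances of such models see \cite{NN} and \cite{HB}. \cite{HV} observed that, if $\kappa$ is a straight line, trend can be moved between the two effects without changing the fit. They proposed this as an explanation of the instability of fitted models; see also \cite{GL}.

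\cite{BRU} treat $\iota$ and $\kappa$ as stochastic processes from the outset and call the result a plug-in model. Let the two effects be independent random walks with drifts $\mu_0$ and $\mu_1$, and let each loading vector sum to one. Their Theorem 3.3 states that the first two moments identify all parameters if
\begin{equation}\label{eq:BRU}
X>0,\qquad \beta^{(0)}\neq\beta^{(1)},\qquad T>X+2.
\end{equation}
Their Remark 3.4 shows that the first two conditions cannot be removed. (We use the numbering of the arXiv version.) Their motivation is consistency, which the usual two-step procedure can lack even without cohort effects \citep{LP}. Identifiability does not imply consistent estimability in general \citep{Gab}, and this raises two questions. Can the conclusion drawn from \eqref{eq:BRU} be improved to the existence of a consistent estimator? And how different must the loadings be before $T$ periods reveal the division of the trend?

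We answer both questions for Gaussian innovations, fixed $X$ and positive loadings. The first answer is no. For $X=1$ every parameter has a partner with different loadings whose Kullback-Leibler divergence from it stays bounded as $T\to\infty$.

For the second question let $X\ge2$, keep the drifts bounded, and keep the loadings and variances bounded away from zero and infinity. Let $\delta$ be the distance between the two loading vectors. Let $\tau$ be the distance of $\beta^{(1)}$ from the vectors of the form $((A+Bx)\beta^{(0)}_x)_x$, and put $\rho^2=\delta^2+\tau^2/\delta$. We show that, for small $\delta$, the minimax mean squared error for $\mu_0$ is
\begin{equation}\label{eq:rate}
\min\Big\{1,\frac1{T\delta}\Big\}+e^{-cT\rho^2},
\end{equation}
up to a constant factor and the value of $c$. One estimator attains this without knowing $\delta$ or $\rho$. The two terms have different causes. As soon as $T\delta$ is large, the data narrow $\mu_0$ down to two candidates. Choosing between them requires $T\rho^2$ to be large, and if $\tau=0$ this takes about $\delta^{-2}$ periods rather than $\delta^{-1}$.

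We are not aware of earlier risk bounds for \eqref{eq:model}. The closest idea is the transformation of \cite{HV}. Like theirs, our alternatives move the loadings along a line and compensate in the trends. What we add is that one distant point of this line also preserves the long-run covariance matrix, together with the resulting sharp rates. \cite{FPS} estimate a Bayesian state-space version of \eqref{eq:model}, with a stationary cohort effect. For weak identification in general see \cite{AC}, and for static factor models see \cite{Cox}. The effective sample size $T\delta$ of a small random walk in noise is familiar from \cite{GJ}. Our estimator borrows the covariance ratios of factor analysis \citep{AR}, pre-averaging \citep{Jetal} and a choice of scale in the spirit of \cite{Lep}.

Section \ref{sec:mirror} introduces the mirror parameter and section \ref{sec:main} states the results. Section \ref{sec:ext} carries the lower bounds over to larger models, and section \ref{sec:disc} is a discussion. The proofs are collected in the appendix.

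\section{A mirror view on the drifts}\label{sec:mirror}

Write $a=\beta^{(0)}$, $b=\beta^{(1)}$, $k_x=X-x$ and $\Lambda=\mathrm{diag}(k_0,\ldots,k_X)$. Let $Y_t\in\R^{X+1}$ be the vector of log rates in period $t$. The plug-in model is \eqref{eq:model} with
\begin{equation}\label{eq:rw}
\iota_{t-x}=c_0+\mu_0(t+k_x)+\sum_{j=1}^{t+k_x}e^{(0)}_j,\qquad
\kappa_t=c_1+\mu_1t+\sum_{j=1}^te^{(1)}_j,
\end{equation}
where $c_0$ and $c_1$ are known. The variables $e^{(0)}_j$, $e^{(1)}_j$ and $\epsilon_{x,t}$ are independent and centred Gaussian, with positive variances $\sigma_0^2$, $\sigma_1^2$ and $\sigma_\epsilon^2$. Let $\Theta$ be the set of all $\theta=(\alpha,a,b,\mu_0,\mu_1,\sigma_0^2,\sigma_1^2,\sigma_\epsilon^2)$ with $\one'a=\one'b=1$ and $a\ne b$. This is the parameter set of \cite{BRU}. The moments are
\begin{align}
\E Y_t&=\alpha+c_0a+c_1b+\mu_0\Lambda a+t\psi,\qquad \psi=\mu_0a+\mu_1b,\label{eq:mean}\\
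\cov(Y_{x,s},Y_{y,t})&=\sigma_0^2a_xa_y\min\{s+k_x,t+k_y\}+\sigma_1^2b_xb_y\min\{s,t\}+\sigma_\epsilon^21_{\{x=y,s=t\}}.\label{eq:cov}
\end{align}

Put $\sigma^2=\sigma_0^2+\sigma_1^2$, $p=\sigma_0^2/\sigma^2$, $q=1-p$ and
\[
g=pa+qb,\qquad d=a-b,\qquad \mu=\mu_0+\mu_1,\qquad \nu=q\mu_0-p\mu_1 .
\]
Then $a=g+qd$, $b=g-pd$ and $\mu_0=p\mu+\nu$. The slope $\psi$ and the long-run covariance matrix $\Omega$ become
\begin{equation}\label{eq:omega}
\psi=\mu g+\nu d,\qquad \Omega:=\sigma_0^2aa'+\sigma_1^2bb'=\sigma^2(gg'+pq\,dd').
\end{equation}
For $\lambda\ne0$ define $\theta_\lambda\in\Theta$ by keeping the variances, setting
\[
a_\lambda=g+\lambda qd,\quad b_\lambda=g-\lambda pd,\quad \mu_{0,\lambda}=p\mu+\nu/\lambda,\quad \mu_{1,\lambda}=q\mu-\nu/\lambda,
\]
and choosing $\alpha$ so that the intercept in \eqref{eq:mean} is unchanged. Thus $\theta_1=\theta$, and all $\theta_\lambda$ have the same expected values.

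We call $\theta_{-1}$ the \emph{mirror} of $\theta$. By \eqref{eq:omega} it also has the same $\Omega$. Its cohort drift, however, differs from $\mu_0$ by $2|\nu|$, no matter how close $a$ and $b$ are. If $\sigma_0=\sigma_1$, the mirror simply exchanges $(a,\mu_0)$ and $(b,\mu_1)$.

\section{Estimability of plug-in age-period-cohort models}\label{sec:main}

\subsection{Preliminaries}

The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. An estimator is a measurable function of $Y_1,\ldots,Y_T$. We write $\KL_T(\theta,\tilde\theta)$ for the Kullback-Leibler divergence between the two laws of these observations.

Fix $M\ge2(X+1)$. Let $\Theta_M$ consist of those $\theta\in\Theta$ for which
\[
a_x,b_x\ge 1/M\ \text{ for all }x,\qquad |\mu_0|,|\mu_1|\le M,\qquad \sigma_0^2,\sigma_1^2,\sigma_\epsilon^2\in[1/M,M].
\]
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $X$ and $M$ and may change between occurrences. Define
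\[
\delta=|a-b|,\qquad \tau=\dist\big(b,\spn\{a,\Lambda a\}\big),\qquad \rho^2=\delta^2+\tau^2/\delta .
\]
On $\Theta_M$ we have $\tau\le\delta\le\sqrt2$, so $\delta^2\le\rho^2\le\delta^2+\delta$. Moreover, $\tau=0$ if and only if $b_x/a_x$ is an affine function of $x$.

\subsection{Two ages}

The condition $X>0$ in \eqref{eq:BRU} is not sufficient for consistent estimation.

\begin{theorem}\label{thm:two}
Let $X=1$ and let $\theta\in\Theta$ have positive loadings. There is a $\tilde\theta\in\Theta$ with positive loadings such that
\[
\tilde a\ne a,\qquad \tilde b\ne b,\qquad \sup_{T\ge1}\KL_T(\theta,\tilde\theta)<\infty .
\]
Furthermore $\tilde\mu_0\ne\mu_0$, unless $(\mu_0,\mu_1)$ lies on one line through the origin that is determined by the loadings and variances. Consequently no sequence of estimators of $a$, of $b$ or, off that line, of $\mu_0$ is consistent at both $\theta$ and $\tilde\theta$.
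\end{theorem}

\begin{example}\label{ex:two}
Take $a=(1/3,2/3)'$, $b=(2/3,1/3)'$, unit variances, $\mu_0=0$ and $\mu_1=-1$. Then $\tilde\theta$ is the mirror, and both parameters lie in $\Theta_M$. Under $\theta$ the whole trend is a period effect, and under $\tilde\theta$ it is a cohort effect. The only difference between the moments is that every covariance within age $0$ is larger by $1/3$ under $\tilde\theta$. This identifies the parameter. But it amounts to the variance of a single random intercept, which is drawn only once, however long we observe.
\end{example}

\subsection{Three or more ages}

Our lower bound holds at every parameter in $\Theta_M$.

\begin{theorem}\label{thm:lower}
Let $X\ge2$, $T\ge1$ and $\theta\in\Theta_M$. Then
\begin{align}
\KL_T(\theta,\theta_\lambda)&\le C(1-\lambda)^2\,T\delta\qquad\text{for }1/2\le\lambda\le1,\label{eq:KLnear}\\
\KL_T(\theta,\theta_{-1})&\le C(1+T\rho^2).\label{eq:KLmirror}
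\end{align}
Every estimator $\hat\mu_0$ therefore satisfies
\begin{equation}\label{eq:local}
\sup_{\lambda\in[1/2,1]\cup\{-1\}}\E_{\theta_\lambda}(\hat\mu_0-\mu_{0,\lambda})^2\ \ge\ c\,\nu^2\Big(\min\Big\{1,\frac1{T\delta}\Big\}+e^{-CT\rho^2}\Big).
\end{equation}
\end{theorem}

The next result shows that there is no further obstruction.

\begin{theorem}\label{thm:upper}
Let $X\ge2$. There are estimators $\hat a$, $\hat b$, $\hat\mu_0^+$, $\hat\mu_0^-$ and $\hat\mu_0\in\{\hat\mu_0^+,\hat\mu_0^-\}$, constructed from the data and $M$ alone, such that for all $T\ge1$ and all $\theta\in\Theta_M$
\begin{align}
\E_\theta\big(|\hat a-a|^2+|\hat b-b|^2\big)&\le C/T,\label{eq:up0}\\
\E_\theta\min_{\pm}(\hat\mu_0^\pm-\mu_0)^2&\le C\min\Big\{1,\frac1{T\delta}\Big\},\label{eq:up1}\\
\E_\theta(\hat\mu_0-\mu_0)^2&\le C\Big(\min\Big\{1,\frac1{T\delta}\Big\}+\nu^2e^{-cT\rho^2}\Big).\label{eq:up2}
\end{align}
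\end{theorem}

In particular, three ages are necessary and sufficient for the loadings and the cohort drift to be consistently estimable at every point of $\Theta_M$. To make \eqref{eq:rate} precise, put
\[
R_T(\delta_0,\rho_0)=\inf_{\hat\mu_0}\ \sup\big\{\E_\theta(\hat\mu_0-\mu_0)^2:\ \theta\in\Theta_M,\ \delta\ge\delta_0,\ \rho\ge\rho_0\big\}.
\]

\begin{theorem}\label{thm:minimax}
Let $X\ge2$. There is a $\delta_*>0$, depending only on $X$ and $M$, such that for all $T\ge1$, $0<\delta_0\le\delta_*$ and $\delta_0\le\rho_0\le\sqrt{\delta_0}$,
\[
c\Big(\min\Big\{1,\frac1{T\delta_0}\Big\}+e^{-CT\rho_0^2}\Big)\le R_T(\delta_0,\rho_0)\le C\Big(\min\Big\{1,\frac1{T\delta_0}\Big\}+e^{-cT\rho_0^2}\Big).
\]
Hence, along any sequence of such pairs $(\delta_0,\rho_0)$, uniformly consistent estimation of $\mu_0$ is possible if and only if $T\rho_0^2\to\infty$.
\end{theorem}

\begin{remark}\label{rem:main}
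(i) For $\rho_0=\delta_0$ the only separation condition is $|a-b|\ge\delta_0$, the quantitative form of the condition in \eqref{eq:BRU}. With $\delta_0=T^{-\gamma}$ we obtain, as $T\to\infty$,
\[
R_T^{1/2}\asymp T^{-(1-\gamma)/2}\quad\text{if }0<\gamma<1/2,\qquad R_T^{1/2}\asymp1\quad\text{if }\gamma\ge1/2.
\]
The exponent thus jumps from $1/4$ to $0$. For $\rho_0=\sqrt{\delta_0}$ there is no jump, and the rate $T^{-(1-\gamma)/2}$ holds for all $0<\gamma<1$.

(ii) The total drift $\mu$ is estimable with mean squared error $C/T$; see \eqref{eq:slope}. The bounds for $\mu_0$ in theorems \ref{thm:lower} to \ref{thm:minimax} hold for $\mu_1$ as well, with the same proofs.

(iii) The difficulty comes from not knowing the loadings. If they are known, put $l=(I-b\one')'d/\delta^2$. Then $l'a=1$, $l'b=0$ and $|l|\le C/\delta$. By \eqref{eq:dec} below, the least squares slope of $l'Y_t$ on $t$ estimates $\mu_0$ with mean squared error at most $C(T^{-1}+\delta^{-2}T^{-3})$. This is the parametric rate down to $\delta=1/T$.
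\end{remark}

\begin{example}
Let $X=2$, $a=(1,1,1)'/3$, $\mu_0=0$ and $\mu_1=-1$, with unit variances, and let $z>0$ be small. For $b=(1-z,1,1+z)'/3$ we have $\tau=0$. As long as $T\le z^{-2}$, every test between this pure period trend and its mirror, a pure cohort trend, has an error probability bounded away from zero. For $b=(1-z,1+2z,1-z)'/3$ the loadings are about equally far apart, but $\tau=\delta$. Now $\mu_0$ is estimated with mean squared error $O(1/(Tz))$, so that $T\gg z^{-1}$ periods suffice.
\end{example}

\section{Some extensions}\label{sec:ext}

The lower bounds remain valid in any larger model that contains the Gaussian random walks \eqref{eq:rw}. This includes non-Gaussian innovations, age-dependent error variances, and period or cohort effects of the ARIMA(1,1,0) and ARIMA(0,1,1) types.

They also remain valid if we observe only death counts that, given the rates \eqref{eq:model}, are Poisson with means $E_{x,t}m_{x,t}$ and known exposures $E_{x,t}$. In this case $\epsilon_{x,t}$ represents overdispersion. The conditional law of the counts does not involve $\theta$, so passing to the counts cannot increase any divergence. The lower bounds therefore hold for arbitrarily large exposures. We do not claim the upper bounds in these extended models.

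\section{Discussion}\label{sec:disc}

The plug-in perspective makes the division of the trend identifiable. In the Gaussian model on $\Theta_M$, the results above say what this is worth in a sample. With two ages it does not yield consistency. With more ages the loadings can be estimated at the usual rate, but the drifts may remain undetermined.

When $T\delta$ is large and $T\rho^2$ is not, the uncertainty about $\mu_0$ is concentrated near two separate values. A standard error computed around one of them does not describe it, and it seems advisable to compare a fitted model with its mirror. The age-specific slopes $\psi$ are the same for both and are estimable at rate $T^{-1/2}$ throughout. Our lower bounds thus concern the attribution of the trend and not its size.

We have not determined the best constants or their dependence on $X$, and the case in which $X$ grows with $T$ remains open. Our estimator is designed to attain the rate. We make no claim about its efficiency, or about maximum likelihood and two-step estimators beyond the lower bounds.

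\appendix
\section{Appendix}

\subsection{Auxiliary results}

Let $P_t=\sum_{j\le t}e^{(0)}_j$, $Q_t=\sum_{j\le t}e^{(1)}_j$ and $U_{x,t}=a_x\sum_{j=1}^{k_x}e^{(0)}_{t+j}+\epsilon_{x,t}$. Then
\begin{equation}\label{eq:dec}
Y_t-\E Y_t=aP_t+bQ_t+U_t .
\end{equation}
The covariance matrix of all the $U_{x,t}$ has bounded entries and a bounded number of nonzero entries per row. It is therefore at most $CI$ in the positive semidefinite order.

Let $S=(1_{\{s\ge t\}})_{s,t\le T}$ and $K=SS'=(\min\{s,t\})_{s,t\le T}$. Let $\Sigma_\theta$ be the matrix \eqref{eq:cov}. In Kronecker products the first factor refers to age and the second to time. The stacked vector $Y-U$ has covariance matrix $\Omega\otimes K$. Hence $\Omega\otimes K\le2\Sigma_\theta+2CI$, and since $\Sigma_\theta\ge\sigma_\epsilon^2I$,
\begin{equation}\label{eq:dom}
\Sigma_\theta\ge c\,(\Omega\otimes K+I).
\end{equation}
This holds for every $\theta\in\Theta$, with $c$ depending only on $X$, an upper bound for $|a|$, and upper and lower bounds for the variances.

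Consider two Gaussian laws with equal means and covariance matrices $\Sigma,\tilde\Sigma\ge cF$, where $F$ is positive definite, and put $H=\tilde\Sigma-\Sigma$. The sum of the two divergences between them is $\frac12\tr(\Sigma^{-1}H\tilde\Sigma^{-1}H)$. As $\Sigma^{-1},\tilde\Sigma^{-1}\le c^{-1}F^{-1}$,
\begin{equation}\label{eq:KL}
\KL\le \frac1{2c^2}\|H\|_*^2,\qquad\text{where }\|H\|_*=|F^{-1/2}HF^{-1/2}|.
\end{equation}
By the Bretagnolle-Huber inequality \citep[Theorem 2.2(iii)]{Tsy}, the larger error probability of any test between two laws is at least $e^{-\KL}/4$. If a real parameter takes values $\Delta$ apart under these laws, the larger of the two mean squared errors of any estimator is therefore at least
\begin{equation}\label{eq:twopoint}
\Delta^2e^{-\KL}/16 .
\end{equation}

Write $u\wedge v=uv'-vu'$, so that $|u\wedge v|=\sqrt2\,|u|\dist(v,\spn\{u\})$. Put $\bar k=\one'\Lambda a$ and $h=h(a)=\Lambda a-\bar ka$. Note that $\one'h=\one'd=0$.

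\begin{lemma}\label{lem:geom}
On $\Theta_M$ we have $c\le|h|\le C$ and $c\tau\le|h\wedge d|\le C\tau$.
\end{lemma}

\begin{proof}
We have $h_0=(X-\bar k)a_0$ and $h_X=-\bar ka_X$, so $|h|\ge X/(2M)$. The upper bound is clear. Next, $\tau=\dist(d,\spn\{a,h\})\le\dist(d,\spn\{h\})$. Conversely, write $d=z_1a+z_2h+v$ with $|v|=\tau$. Summing the coordinates gives $z_1=-\one'v$, whence $\dist(d,\spn\{h\})\le C\tau$.
\end{proof}

\begin{lemma}\label{lem:norms}
Let $F=(gg'+dd')\otimes K+I$. For $u\in\{g,d\}$ and $v\in\R^{X+1}$,
\[
\text{\rm(a) }\|uv'\otimes S\|_*^2\le T|u||v|^2,\qquad
\text{\rm(b) }|F^{-1/2}(u\otimes\one)|^2\le|u|,\qquad
\text{\rm(c) }\|dd'\otimes K\|_*^2\le T\delta .
\]
\end{lemma}

\begin{proof}
Put $\omega=|u|$. Since $F\ge uu'\otimes K+I$, every $z\in\R^T$ satisfies
\begin{equation}\label{eq:red}
(u\otimes z)'F^{-1}(u\otimes z)\le\omega^2z'(I+\omega^2K)^{-1}z .
\end{equation}
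We use the formula $e'B^{-1}e=\max_{z\ne0}(e'z)^2/(z'Bz)$ for positive definite $B$. With $z_0=0$,
\[
z_t^2=\sum_{j\le t}(z_j-z_{j-1})(z_j+z_{j-1})\le2|S^{-1}z||z|\le z'(K^{-1}+\omega^2I)z/\omega .
\]
So the diagonal entries of $(K^{-1}+\omega^2I)^{-1}$ are at most $1/\omega$. Applying \eqref{eq:red} to the columns of $S$ gives
\begin{equation}\label{eq:trace}
|F^{-1/2}(u\otimes S)|^2\le\omega^2\tr\big((K^{-1}+\omega^2I)^{-1}\big)\le T\omega .
\end{equation}
Now (a) follows from $uv'\otimes S=(u\otimes S)(v'\otimes I)$ and $F\ge I$.

For (b), put $y=S'z$ and $y_{T+1}=0$. Then
\[
(\one'z)^2=y_1^2=\sum_t(y_t-y_{t+1})(y_t+y_{t+1})\le2|z||y|\le z'(I+\omega^2K)z/\omega .
\]
Thus $\one'(I+\omega^2K)^{-1}\one\le1/\omega$, and \eqref{eq:red} applies.

For (c), the matrix $F^{-1/2}(dd'\otimes K)F^{-1/2}$ lies between $0$ and $I$. Its squared norm is therefore at most its trace, which is at most $T\delta$ by \eqref{eq:trace}.
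\end{proof}

\subsection{Proofs of theorems \ref{thm:two} and \ref{thm:lower}}

\begin{proof}[Proof of theorem \ref{thm:two}]
Constants in this proof may depend on $\theta$. Put $u=\sigma_0a$, $v=\sigma_1b$ and $\omega_x=(u_x^2+v_x^2)^{1/2}$. Define
\[
\tilde u=\Big(\frac{\omega_0}{\omega_1}u_1,\ \frac{\omega_1}{\omega_0}u_0\Big)',\qquad
\tilde v=\Big(\frac{\omega_0}{\omega_1}v_1,\ \frac{\omega_1}{\omega_0}v_0\Big)' .
\]
Set $\tilde\sigma_0=\one'\tilde u$, $\tilde a=\tilde u/\tilde\sigma_0$, $\tilde\sigma_1=\one'\tilde v$, $\tilde b=\tilde v/\tilde\sigma_1$ and $\tilde\sigma_\epsilon=\sigma_\epsilon$. Since $\det(\tilde u,\tilde v)=-\det(u,v)\neq0$, the vectors $\tilde a,\tilde b$ form a basis of $\R^2$. We can therefore choose $\tilde\mu_0,\tilde\mu_1$ and then $\tilde\alpha$ so that \eqref{eq:mean} is unchanged.

If $\tilde a=a$, then $u_0/\omega_0=u_1/\omega_1$. By positivity also $v_0/\omega_0=v_1/\omega_1$, which gives $a=b$. Hence $\tilde a\ne a$, and in the same way $\tilde b\ne b$. The linear maps $\psi\mapsto\mu_0$ and $\psi\mapsto\tilde\mu_0$ have the different kernels $\spn\{b\}$ and $\spn\{\tilde b\}$. They thus agree only on a line.

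The construction preserves $u_0u_1$, $v_0v_1$, $\omega_0$ and $\omega_1$, and hence $\Omega$. In \eqref{eq:cov}, covariances between the two ages depend only on $u_0u_1$ and $v_0v_1$. Covariances within age $x$ equal $\omega_x^2\min\{s,t\}+k_xu_x^2+\sigma_\epsilon^21_{\{s=t\}}$, where $k_0=1$ and $k_1=0$. Therefore
\[
\Sigma_{\tilde\theta}-\Sigma_\theta=(\tilde u_0^2-u_0^2)\,zz',\qquad z=(1,0)'\otimes\one .
\]
The matrix $\Omega$ is positive definite, and by \eqref{eq:dom} we may apply \eqref{eq:KL} with $F=\Omega\otimes K$. Since $\one'K^{-1}\one=|S^{-1}\one|^2=1$, we have $z'F^{-1}z=(\Omega^{-1})_{00}$ for all $T$. So the divergence is bounded. An estimator of a quantity that differs between $\theta$ and $\tilde\theta$, if consistent at both, would give tests whose error probabilities tend to zero. This contradicts the Bretagnolle-Huber inequality.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
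Let $\lambda\in[1/2,1]\cup\{-1\}$, and let $F$ be as in lemma \ref{lem:norms}. The loadings of $\theta_\lambda$ are bounded, and its long-run covariance matrix is $\sigma^2(gg'+\lambda^2pq\,dd')$. By \eqref{eq:dom}, both $\Sigma_\theta$ and $\Sigma_{\theta_\lambda}$ are at least $cF$. By \eqref{eq:KL} it suffices to bound $\|H\|_*^2$ for $H=\Sigma_{\theta_\lambda}-\Sigma_\theta$. We use repeatedly that $\|B'\|_*=\|B\|_*\le|B|$ for every matrix $B$.

If $|s-t|\ge X$, then
\[
\min\{s+k_x,t+k_y\}=\min\{s,t\}+k_y1_{\{s\ge t\}}+k_x1_{\{t\ge s\}}.
\]
For the other pairs $(s,t)$ the two sides differ by at most $2X$. It follows from \eqref{eq:cov} that
\begin{equation}\label{eq:H}
H=(\lambda^2-1)\sigma^2pq\,dd'\otimes K+(A\Lambda)\otimes S+\big((A\Lambda)\otimes S\big)'+B,
\end{equation}
where $B$ is a matrix with $|B|^2\le CT|A|^2$ and
\[
A=\sigma_0^2(a_\lambda a_\lambda'-aa')=\sigma_0^2\big\{(\lambda-1)q(gd'+dg')+(\lambda^2-1)q^2dd'\big\}.
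\]

\emph{The case $1/2\le\lambda\le1$.} By lemma \ref{lem:norms}, the squared $*$-norms of
\[
dd'\otimes K,\qquad g(\Lambda d)'\otimes S,\qquad d(\Lambda g)'\otimes S,\qquad d(\Lambda d)'\otimes S
\]
are all at most $CT\delta$. Their coefficients in \eqref{eq:H} are $O(1-\lambda)$, and $|B|^2\le C(1-\lambda)^2T\delta^2$. This proves \eqref{eq:KLnear}.

\emph{The case $\lambda=-1$.} The first term in \eqref{eq:H} vanishes, $A=-2q\sigma_0^2(gd'+dg')$, and $|B|^2\le CT\delta^2$. Write $h=\chi d+h_\perp$ with $h_\perp$ orthogonal to $d$. By lemma \ref{lem:geom}, $|\chi|\le C/\delta$ and $|h_\perp|\le C\tau/\delta$. From $\Lambda g=h+\bar ka-q\Lambda d$ we get
\[
\Lambda g=\bar kg+\chi d+v,\qquad v=h_\perp+\bar kqd-q\Lambda d,\qquad |v|\le C(\tau/\delta+\delta).
\]
Consequently
\[
(gd'+dg')\Lambda=g(\Lambda d)'+dv'+\bar k\,dg'+\chi\,dd' .
\]
We bound the contributions of the four terms in turn. For the first two, lemma \ref{lem:norms}(a) gives
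\[
\|g(\Lambda d)'\otimes S\|_*^2\le CT\delta^2,\qquad \|dv'\otimes S\|_*^2\le T\delta|v|^2\le CT\rho^2 .
\]
For the third we use $S+S'=\one\one'+I$, which yields
\[
dg'\otimes S=(d\otimes\one)(g\otimes\one)'+dg'\otimes I-(gd'\otimes S)' .
\]
By lemma \ref{lem:norms}(a) and (b), its squared $*$-norm is at most $C(\delta+T\delta^2)$. The fourth term enters \eqref{eq:H} together with its transpose, and
\[
\|\chi\,dd'\otimes(S+S')\|_*^2\le2\chi^2\big(|F^{-1/2}(d\otimes\one)|^4+T\delta^4\big)\le C(1+T\delta^2).
\]
Adding these bounds proves \eqref{eq:KLmirror}.

Finally, take $\lambda=1-\frac12\min\{1,(T\delta)^{-1/2}\}$. Then $\KL_T(\theta,\theta_\lambda)\le C$ and $|\mu_{0,\lambda}-\mu_0|\ge|\nu|(1-\lambda)$. For the mirror, $|\mu_{0,-1}-\mu_0|=2|\nu|$. Applying \eqref{eq:twopoint} to both pairs and averaging the two bounds gives \eqref{eq:local}.
\end{proof}

\subsection{Construction of the estimator and proof of theorem \ref{thm:upper}}

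We first estimate the loadings and variances from short lags. We then estimate $g$ and $\pm d$ more accurately from averages over about $1/\delta$ periods, and finally choose the sign. An estimator is set to zero whenever its definition fails because there are too few observations, a denominator vanishes, or no scale is selected.

The differences $Z_t=Y_{t+1}-Y_t$ are stationary and Gaussian with mean $\psi$. Blocks of them that are more than $X$ periods apart are independent, and
\begin{align}
\cov(Z_{x,s},Z_{y,t})={}&\sigma_0^2a_xa_y1_{\{s+k_x=t+k_y\}}+\sigma_1^2b_xb_y1_{\{s=t\}}\notag\\
&+\sigma_\epsilon^21_{\{x=y\}}\big(2\cdot1_{\{s=t\}}-1_{\{|s-t|=1\}}\big).\label{eq:Z}
\end{align}
We use the following form of Bernstein's inequality \citep[Sections 2.7 and 2.8]{Ver}. Take $n$ independent copies of a centred Gaussian vector of bounded dimension and bounded covariance. Let $\eta$ be the norm of the difference between their average outer product and its expectation. Then
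\begin{equation}\label{eq:bern}
\E\eta^2\le C/n,\qquad \pr(\eta>z)\le Ce^{-cnz^2}\quad\text{for }0<z\le1 .
\end{equation}

\begin{proof}[Proof of theorem \ref{thm:upper}]
\emph{Step 1: short lags.} Let $\vartheta=(a,b,\sigma_0^2,\sigma_1^2,\sigma_\epsilon^2)$ range over the compact set given by the restrictions in $\Theta_M$, with $a=b$ allowed. Let $\Gamma(\vartheta)$ be the covariance matrix of $(Z_1,\ldots,Z_{X+1})$. By \eqref{eq:Z}, its entries include $-\sigma_\epsilon^2$ and, for all $x\ne y$, both $\sigma_0^2a_xa_y$ and $\sigma_1^2b_xb_y$. For three distinct ages $x,y,z$, which exist because $X\ge2$,
\[
\sigma_0^2a_x^2=\frac{(\sigma_0^2a_xa_y)(\sigma_0^2a_xa_z)}{\sigma_0^2a_ya_z},
\]
and likewise for $b$. All these products are bounded away from zero and infinity, and the loadings are positive with sum one. Hence $|\vartheta-\tilde\vartheta|\le C|\Gamma(\vartheta)-\Gamma(\tilde\vartheta)|$.

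Take windows of $X+1$ consecutive $Z_t$, starting $2X+1$ periods apart. Form the differences of disjoint pairs of windows and divide by $\sqrt2$. For $T\ge C$ this gives at least $cT$ independent centred Gaussian vectors with covariance $\Gamma(\vartheta)$. Let $\hat\Gamma$ be their average outer product, and let $\hat\vartheta$ be a measurable minimiser of $|\Gamma(\cdot)-\hat\Gamma|$. The error $\eta_0=|\hat\vartheta-\vartheta|$ is bounded and at most $C|\hat\Gamma-\Gamma(\vartheta)|$. So
\begin{equation}\label{eq:eta0}
\E\eta_0^2\le C/T,\qquad\pr(\eta_0>z)\le Ce^{-cTz^2}\quad\text{for }z>0 .
\end{equation}
This proves \eqref{eq:up0}. The symbols $\hat a,\hat b,\hat\sigma_0^2,\hat\sigma^2,\hat p,\hat q$ and $\hat h=h(\hat a)$ refer to $\hat\vartheta$.

The drift estimators will be truncated to $[-M,M]$. The remaining claims are therefore trivial when $T\delta$ is bounded, and we may assume that $T\delta$ exceeds a large constant.

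\emph{Step 2: filtered moments.} Let $\varphi(z)=\sin^3(2\pi z)1_{[0,1]}(z)$, which is twice continuously differentiable on $\R$. For $L\in\{4,8,16,\ldots\}$ let $(w_j)_{j\in\mathbb Z}$ be the sequence $(\varphi(j/L))$ scaled to norm one. Then $\sum_jw_j=0$. With $\nabla$ denoting first differences, Riemann sums and Taylor's formula give
\[
\gamma_L:=\tfrac12|\nabla w|^2\in[cL^{-2},CL^{-2}],\qquad|\nabla^2w|^2\le CL^{-4}.
\]
Put $r(k)=\sum_jw_jw_{j+k}$, an even function of $k$. For $k\ge1$, the number $2(1-r(k))$ is the squared norm of a sum of $k$ consecutive shifts $v_1,\ldots,v_k$ of $\nabla w$. The identity $|\sum_iv_i|^2=k\sum_i|v_i|^2-\sum_{i<j}|v_i-v_j|^2$ shows that $r(1)=1-\gamma_L$ and
\begin{equation}\label{eq:r}
r(k)=1-\gamma_Lk^2+O(L^{-4})\qquad\text{for }|k|\le X+1 .
\end{equation}

Define $V_t=\sum_jw_jZ_{t+j}$ and $D_t=L(V_{t+1}-V_t)$. Both are centred and depend only on $Z_{t+1},\ldots,Z_{t+L}$. The pairs $(V_t,D_t)$ for $t=0,L+X,2(L+X),\ldots$ are independent copies of one pair $(V,D)$. We use the first $n_L=\lfloor(T-1)/(L+X)\rfloor$ of them and denote averages over these by a bar. By \eqref{eq:Z},
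\begin{align*}
\cov(V_{x,t+\ell},V_{y,t})={}&\sigma_0^2a_xa_yr(\ell+k_x-k_y)+\sigma_1^2b_xb_yr(\ell)\\
&+\sigma_\epsilon^21_{\{x=y\}}\big(2r(\ell)-r(\ell-1)-r(\ell+1)\big).
\end{align*}
Taking $\ell=0$ and $\ell=1$ gives
\[
\E VV'=\Omega+N_L(\vartheta),\qquad \frac{\E(V\wedge D)}{4\gamma_LL}=\sigma_0^2(\Lambda a)\wedge a+N^*_L(\vartheta),
\]
where
\begin{align*}
N_L(\vartheta)_{xy}&=\sigma_0^2a_xa_y\big(r(k_x-k_y)-1\big)+2\gamma_L\sigma_\epsilon^21_{\{x=y\}},\\
N^*_L(\vartheta)_{xy}&=\sigma_0^2a_xa_y\Big(\frac{r(1-k_x+k_y)-r(1+k_x-k_y)}{4\gamma_L}-(k_x-k_y)\Big).
\end{align*}
By \eqref{eq:r}, both are Lipschitz in $\vartheta$ with constant $CL^{-2}$. Define
\begin{gather*}
\hat\Omega=\overline{VV'}-N_L(\hat\vartheta),\qquad \hat W=\frac{\overline{V\wedge D}}{4\gamma_LL}-N^*_L(\hat\vartheta),\qquad \hat g=\frac{\hat\Omega\one}{\one'\hat\Omega\one},\\
\hat\Pi=I-\hat g\one',\qquad \hat G=\frac{\hat\Pi\hat\Omega\hat\Pi'}{\hat\sigma^2\hat p\hat q},\qquad \hat J=\frac{\hat\Pi\hat W\hat\Pi'}{\hat\sigma_0^2\hat q}.
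\end{gather*}
All of these depend on $L$.

\emph{Step 3: errors at a fixed scale $L\le8/\delta$.} For these scales $n_L\ge cT/L$. Let $\Pi=I-g\one'$, so that $\Pi g=0$, $\Pi a=qd$, $\Pi b=-pd$ and $\Pi h=h$. By \eqref{eq:dec},
\[
Z_t-\psi=ae^{(0)}_{t+1}+be^{(1)}_{t+1}+U_{t+1}-U_t .
\]
The weights defining $V$ and $D$ sum to zero and have norm at most $C$, and their first differences have norm at most $C/L$. Summation by parts in the $U$ terms gives
\[
\E|\Pi V|^2+\E|\Pi D|^2\le C(\delta^2+L^{-2})\le CL^{-2}.
\]
Thus the Gaussian vector $(\one'V,\one'D,L\Pi V,L\Pi D)$ has bounded covariance. Let $\eta_L$ be $\eta_0$ plus the norm of the error in its average outer product. By \eqref{eq:eta0}, $\eta_L$ satisfies \eqref{eq:bern} with $n=n_L$.

Put $E=\hat\Omega-\Omega$ and $E^*=\hat W-\sigma_0^2(\Lambda a)\wedge a$. The definition of $\eta_L$, the Lipschitz bounds and $(4\gamma_LL)^{-1}\le CL$ imply
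\begin{equation}\label{eq:blocks}
\begin{gathered}
|\one'E\one|\le C\eta_L,\qquad|\Pi E\one|\le C\eta_L/L,\qquad|\Pi E\Pi'|\le C\eta_L/L^2,\\
\one'E^*\one=0,\qquad|\Pi E^*\one|\le C\eta_L,\qquad|\Pi E^*\Pi'|\le C\eta_L/L .
\end{gathered}
\end{equation}
Here we used that $E^*$ is antisymmetric. Since $I=\Pi+g\one'$, it follows that $|E^*|\le C\eta_L$.

Suppose that $\eta_L\le\eta_*$ for a sufficiently small constant $\eta_*\le1$. By \eqref{eq:omega} we have $\Omega\one=\sigma^2g$. Hence $f=\hat g-g$ equals $\Pi E\one/(\sigma^2+\one'E\one)$. Using $\hat\Pi=\Pi-f\one'$ and $\Pi\hat\Omega\one=(\one'\hat\Omega\one)f$, we find
\[
\hat\Pi\hat\Omega\hat\Pi'=\sigma^2pq\,dd'+\Pi E\Pi'-(\one'\hat\Omega\one)ff' .
\]
Moreover,
\[
\Pi\big((\Lambda a)\wedge a\big)\Pi'=(h+\bar kqd)\wedge(qd)=q\,h\wedge d,\qquad |\hat\Pi\hat W\hat\Pi'-\Pi\hat W\Pi'|\le C|f| .
\]
Together with \eqref{eq:blocks}, $\eta_0\le\eta_L$ and $\delta\le8/L$, this yields
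\begin{equation}\label{eq:errs}
|\hat g-g|\le C\eta_L/L,\qquad|\hat G-dd'|\le C\eta_L/L^2,\qquad|\hat J-h\wedge d|\le C\eta_L/L .
\end{equation}

\emph{Step 4: choice of scale.} Let $\hat L$ be the smallest $L$ with $n_L\ge1$ and $\tr\hat G\ge L^{-2}$. Let $\mathcal E$ be the event that $\eta_L\le\eta_*$ for all scales $L\le8/\delta$. Chebyshev's inequality and a geometric sum give
\begin{equation}\label{eq:good}
\pr(\mathcal E^c)\le C\sum_{L\le8/\delta}L/T\le C/(T\delta).
\end{equation}
For small enough $\eta_*$, on $\mathcal E$ we have $|\tr\hat G-\delta^2|\le\frac12L^{-2}$ at all these scales. The criterion then fails for $L<1/(2\delta)$. It holds for the power of two in $(4/\delta,8/\delta]$, which is at least $4$ because $\delta\le\sqrt2$. Therefore
\[
1/(2\delta)\le\hat L\le8/\delta\qquad\text{on }\mathcal E .
\]
Let $\eta$ be the maximum of $\eta_L$ over the at most five scales in this deterministic range. It satisfies \eqref{eq:bern} with $n=T\delta$. From now on all estimators are evaluated at $\hat L$, and pointwise bounds are asserted on $\mathcal E$.

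\emph{Step 5: the two candidates.} Choose $\hat d$ measurably to minimise $|\hat d\hat d'-\hat G|$. Choose $\varsigma\in\{-1,1\}$ with $\varsigma\hat d'd\ge0$. Then $|\hat d+\varsigma d|\ge\delta$ and
\[
2^{-1/2}\,|\hat d-\varsigma d|\,|\hat d+\varsigma d|\le|\hat d\hat d'-dd'|\le2|\hat G-dd'| .
\]
By \eqref{eq:errs}, and after decreasing $\eta_*$ if necessary,
\begin{equation}\label{eq:d}
|\hat d-\varsigma d|\le C\eta\delta,\qquad|\hat g-g|\le C\eta\delta,\qquad \delta/2\le|\hat d|\le2\delta .
\end{equation}
Put $\hat\psi=(Y_T-Y_1)/(T-1)$ and $\hat\mu=\one'\hat\psi$. By \eqref{eq:dec},
\begin{equation}\label{eq:slope}
\E|\hat\psi-\psi|^2+\E(\hat\mu-\mu)^2\le C/T,\qquad\E|\Pi(\hat\psi-\psi)|^2\le C(\delta^2/T+1/T^2).
\end{equation}
Define $\hat\nu=\hat d'\hat\Pi\hat\psi/|\hat d|^2$, and let $\hat\mu_0^\pm$ be $\hat p\hat\mu\pm\hat\nu$ truncated to $[-M,M]$. By \eqref{eq:omega},
\[
\hat\Pi\hat\psi=\nu d+\Pi(\hat\psi-\psi)-\hat\mu(\hat g-g).
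\]
Using \eqref{eq:d} and $\eta_0\le\eta\le1$, we obtain
\begin{equation}\label{eq:xi}
|\hat p\hat\mu-p\mu|+|\hat\nu-\varsigma\nu|\le\xi:=C\big(\eta+|\hat\mu-\mu|+|\Pi(\hat\psi-\psi)|/\delta\big).
\end{equation}
Since $T\delta\ge1$, we have $\E\xi^2\le C/(T\delta)$. As $\mu_0=p\mu+\nu$, the candidate with sign $\varsigma$ is within $\xi$ of $\mu_0$ on $\mathcal E$. With \eqref{eq:good} this proves \eqref{eq:up1}.

\emph{Step 6: the sign.} Regard matrices as vectors and put
\[
y=\big(d,\ \hat L^{1/2}\,h\wedge d\big),\qquad y_1=\big(\hat a-\hat b,\ \hat L^{1/2}\hat J\big),\qquad y_2=\big(\hat d,\ \hat L^{1/2}\,\hat h\wedge\hat d\big).
\]
Let $\hat\varsigma$ be the sign of the inner product of $y_1$ and $y_2$, taken as $1$ if that product is zero. Let $\hat\mu_0$ be the candidate with sign $\hat\varsigma$. Lemma \ref{lem:geom} gives $|y|\ge c\rho$. From \eqref{eq:errs}, \eqref{eq:d} and $|\hat h-h|\le C\eta_0$ we get
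\[
|y_1-y|+|\varsigma y_2-y|\le C(\eta_0+\eta\sqrt\delta).
\]
If the left-hand side is less than $|y|/3$, the inner product of $y_1$ and $\varsigma y_2$ is positive, and so $\hat\varsigma=\varsigma$. Since $\rho^2/\delta\le3$, we may apply \eqref{eq:bern} and \eqref{eq:eta0} to obtain
\[
\pr(\mathcal E\cap\{\hat\varsigma\ne\varsigma\})\le\pr(\eta_0>c\rho)+\pr(\eta>c\rho/\sqrt\delta)\le Ce^{-cT\rho^2}.
\]
By \eqref{eq:xi}, $|\hat\mu_0-\mu_0|\le\xi+2|\nu|1_{\{\hat\varsigma\ne\varsigma\}}$ on $\mathcal E$. Off $\mathcal E$ the error is at most $2M$. Together with \eqref{eq:good} this proves \eqref{eq:up2}.
\end{proof}

\subsection{Proof of theorem \ref{thm:minimax}}

\begin{proof}
The upper bound follows from \eqref{eq:up2} and $|\nu|\le M$. For the lower bound we construct a $\theta$ with $\delta\le C\delta_0$, $\rho\le C\rho_0$ and $\nu=1/2$ such that all $\theta_\lambda$ in \eqref{eq:local} belong to the class defining $R_T$.

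Take unit variances, $\mu_0=0$, $\mu_1=-1$ and $g=\one/(X+1)$. Then $\nu=1/2$, and the drifts of these $\theta_\lambda$ are at most $3/2$ in absolute value. Let $v_1=h(g)/|h(g)|$. Since $X\ge2$, there is a unit vector $v_2$ orthogonal to $\one$ and $v_1$. Put $\tau_0=\rho_0\sqrt{\delta_0}$, so that $\delta_0^{3/2}\le\tau_0\le\delta_0$. For a constant $A\ge2$ let
\[
d=A(\delta_0v_1+\tau_0v_2),\qquad a=g+d/2,\qquad b=g-d/2 .
\]
Suppose that $A\sqrt{\delta_0}$ is below a small constant. Then for $\lambda\in[1/2,1]\cup\{-1\}$ we have $\theta_\lambda\in\Theta_M$ and $A\delta_0/2\le\delta(\theta_\lambda)\le\sqrt2A\delta_0$. As $h(a_\lambda)=h(g)+O(A\delta_0)$,
\[
|h(a_\lambda)\wedge\lambda d|=|\lambda|\big(\sqrt2\,|h(g)|A\tau_0+O(A^2\delta_0^2)\big).
\]
The remainder is at most half of the main term, because $\delta_0^2\le\tau_0\sqrt{\delta_0}$ and $A\sqrt{\delta_0}$ is small. Lemma \ref{lem:geom} now gives
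\[
cA\rho_0^2\le\tau(\theta_\lambda)^2/\delta(\theta_\lambda)\le CA\rho_0^2,
\]
with $c$ and $C$ not depending on $A$. Fix $A\ge2$ with $cA\ge1$, and then choose $\delta_*$ small enough. All these $\theta_\lambda$ then satisfy $\delta\ge\delta_0$ and $\rho\ge\rho_0$. At $\theta$ itself, $\delta\le C\delta_0$ and $\rho^2\le C(\delta_0^2+\rho_0^2)\le2C\rho_0^2$. The lower bound follows from \eqref{eq:local}.

If $T\rho_0^2\to\infty$, then also $T\delta_0\to\infty$, and the upper bound tends to zero. If $T\rho_0^2$ is bounded along a subsequence, the parameter just constructed and its mirror have bounded divergence along it, while their cohort drifts are $0$ and $-1$. No estimator is then uniformly consistent.
\end{proof}

\end{document}
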